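# Nonlinear Causal Effects from Invalid Anchors: Identifiability Implies the Unconfounded Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

An anchor is an exogenous variable that may act on a treatment, on the outcome and on their hidden confounders. We ask when it determines a nonlinear causal effect, and how fast that effect can be learned. For a scalar treatment with a monotone first stage we prove an all-or-nothing theorem. The causal function is identified, among functions of locally bounded variation, if and only if no monotone transformation of the treatment makes the first stage additive. Whenever it is identified, an $s$-smooth causal function can be estimated at the rate $n^{-s/(2s+1)}$ of regression without confounding, with no logarithmic loss. Three generic environments suffice, and all of them may violate the exclusion restriction. For finitely many environments the rate is attained by a single kernel ridge regression. We also give confidence intervals that remain valid without identification, and extensions to continuous anchors and to several treatments.

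## 1 Introduction

Observational data often come from several hospitals, regions or years. The environment changes how a treatment is assigned, which suggests using it as an instrument. It usually changes the outcome and the hidden confounders as well, so the instrument is invalid. Anchor regression [Rothenhäusler et al., 2021] allows all of these effects and aims at robust prediction. Shi and Xu [2022] introduced a kernel version in order to learn nonlinear causal functions. Their target equals the causal function when there is no hidden confounding, when the anchor is in effect a valid instrument, or when the two biases cancel at a penalty that depends on unknown quantities. This leaves open how to recover the causal function when both biases are present.

Even with a valid instrument, nonparametric instrumental variable regression is an ill-posed problem. Identification is compatible with very slow rates [Hall and Horowitz, 2005; Chen and Reiss, 2011], and kernel methods also pay for the ill-posedness [Singh et al., 2019; Meunier et al., 2024]. Control functions use a monotone first stage to obtain more [Newey et al., 1999; Imbens and Newey, 2009]. For an additive outcome equation and a valid instrument, Sunada [2026] gives a closed-form estimator, with the univariate regression rate as the minimax benchmark. Torgovitsky [2015] and D'Haultfœuille and Février [2015] showed that a valid instrument with finitely many values can identify a nonparametric function. They iterate the quantile maps between environments, and the latter paper studies the group that these maps generate. We use the same group.

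Without the exclusion restriction, parametric effects can be identified from heteroscedasticity [Klein and Vella, 2010; Lewbel, 2012] or from curvature of the first stage [Guo et al., 2022]. Li and Guo [2020] treat index models in which most candidate instruments are valid. The work closest to ours is by D'Haultfœuille, Hoderlein and Sasaki [2023, 2024]. They isolate the direct effect of the instrument at points where two treatment distributions cross. Their outcome models allow more heterogeneity than ours. In that generality they identify effects between treatment levels of equal rank, and they use further restrictions for the other effects.

We consider the whole causal function, with an unknown direct effect and unknown confounding. Our results are the following.

- For a scalar treatment, the only obstruction to identification is a first stage that becomes additive after a monotone transformation (Theorem 2). The treatment distributions need not cross.
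- In the absence of this obstruction, hidden confounding and an invalid anchor together cost only a constant factor (Theorems 1 and 2). There is no completeness, source or link condition.
- Three generic environments suffice. For $d\ge2$ treatments, $d+1$ generic location–scale environments suffice (Propositions 1 and 2).
- For scalar location–scale first stages with finitely many environments we determine the minimax rate in every case (Theorem 3).

To our knowledge, these are the first optimal rates for a nonparametric causal function when the only instrument is invalid. The proof uses two classical tools. One is the alternative, in one-dimensional dynamics, between an invariant measure and a pair of maps sending an interval to disjoint parts of itself [Sacksteder, 1965; Deroin et al., 2007; Navas, 2011]. The other is minimax linear estimation [Donoho, 1994; Armstrong and Kolesár, 2018]. The new step that joins them is a sharp stability inequality, Lemma A1.

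Section 2 introduces the model, and Section 3 defines the estimators. Section 4 states the rate and identification theorems. Section 5 treats examples, and Section 6 concludes. All proofs are in the Appendix.

## 2 Background

### From Anchor Regression to Control Functions

Let $Z$ be the anchor, $C$ a hidden confounder of any dimension, $X$ the treatment and $Y$ the outcome. A nonlinear model with every edge of the anchor graph is
$$
C=c(Z)+\epsilon_C,\qquad X=H(Z,\,b_X^\top C+\epsilon_X),\qquad Y=f(X)+g_0(Z)+b_Y^\top C+\epsilon_Y .
$$
Here the noise vector is integrable and independent of $Z$, and $H$ is strictly increasing in its second argument. Suppose that $b_X^\top\epsilon_C+\epsilon_X$ has a continuous law, and let $V$ be its rank. Then
$$
X=Q_Z(V),\qquad V\perp Z,\qquad Y=f(X)+g(Z)+\lambda(V)+e,\qquad \mathbb E[e\mid V,Z]=0, \tag{1}
$$
where $Q_z$ is the quantile function of $X$ given $Z=z$. The function $g$ collects the effects of the anchor that bypass $X$, and $\lambda$ describes the confounding.

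We work with (1), and all of $f,g,\lambda,Q$ are unknown. The target is the causal effect
$$
\Delta=f(x)-f(x_0)
$$
of moving the treatment from $x_0$ to $x$.

We also allow $d$ treatments. Then $X$ lies in a product $\mathcal X=\prod_j\mathcal X_j$ of open intervals, and $V\in(0,1)^d$ has uniform, possibly dependent, coordinates. The map $Q_z$ applies the conditional quantile function of $X_j$ to the $j$th coordinate. We write $F_z=Q_z^{-1}$.

### Quantile Maps

The map $T_{zz'}=Q_{z'}\circ F_z$ sends a treatment level in environment $z$ to the level of equal rank in environment $z'$. Let $G$ be the group generated by these maps. It is determined by the law of $(X,Z)$.

**Definition 1.** For $d=1$, the first stage is *flat* if there are a nonconstant nondecreasing function $\tau:\mathcal X\to\mathbb R$ and functions $a,b$ such that
$$
\tau(Q_z(v))=a(z)+b(v)\qquad\text{for all } z,v. \tag{2}
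$$

**Definition 2.** The group $G$ *splits* if there are a compact box $J\subset\mathcal X$ and $a_1,a_2\in G$ such that

1. $a_1(J)$ and $a_2(J)$ lie in the interior of $J$, and their projections on each coordinate axis are disjoint;
2. every orbit of $G$ meets the interior of $J$.

The linear anchor model is flat, with $\tau(x)=x$. The structural model of Shi and Xu [2022] makes the kernel feature of $X$ a function of $Z$ plus independent noise. It is therefore flat as soon as the reproducing kernel Hilbert space (RKHS) contains a nonconstant monotone function. Their main synthetic example is flat with $\tau=\Phi^{-1}$, the normal quantile function.

We write $|\cdot|$ for the maximum norm on $\mathbb R^d$ and $\|\cdot\|_2$ for the Euclidean norm on $\mathbb R^n$. The space $C^s$ consists of the functions whose derivatives of order $k=\lceil s\rceil-1$ are Hölder continuous with exponent $s-k$, with the usual norm.

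## 3 Rank-Adjusted Anchor Regression

We observe $n$ independent copies $(X_i,Y_i,Z_i)$ from (1). We call $(X_i,Z_i)_{i\le n}$ the design. Both stages below use the whole sample.

### 3.1 Rank Stage

From the design we compute estimates $\widehat V_i\in[0,1]^d$ of $V_i=F_{Z_i}(X_i)$, and we fix a tolerance $\delta_n>0$. If the anchor takes finitely many values, we evaluate the empirical distribution functions of environment $Z_i$ at $X_i$ and put $\delta_n=n^{-1/2}\log n$. For a continuous anchor, any estimator of the conditional distribution functions can be used.

### 3.2 Regression Stage

Let $\mathcal F,\mathcal G,\mathcal L$ be convex classes, symmetric about zero, that contain $f,g,\lambda$. The worst-case bias of a weight vector $w\in\mathbb R^n$ is
$$
B(w)=\sup\Big|\sum_{i=1}^n w_i\{\varphi(X_i)+\chi(Z_i)+\ell(v_i)\}-\{\varphi(x)-\varphi(x_0)\}\Big| . \tag{3}
$$
The supremum is over $(\varphi,\chi,\ell)\in\mathcal F\times\mathcal G\times\mathcal L$ and over $v_i\in(0,1)^d$ with $|v_i-\widehat V_i|\le\delta_n$. We solve the convex problem
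$$
\widehat w=\arg\min_w\ B(w)^2+\|w\|_2^2 . \tag{4}
$$
The estimator $\widehat\Delta$ is $\sum_i\widehat w_iY_i$, clipped to $[-B(0),B(0)]$. It does not use the group $G$ or any object in Definition 2.

### 3.3 Kernel Estimator

For a finite anchor there is a closed form. Take kernels $k_X$ on $\mathcal X$ and $k_V$ on $[0,1]^d$, and put
$$
K_{ij}=k_X(X_i,X_j)+\mathbf 1\{Z_i=Z_j\}+k_V(\widehat V_i,\widehat V_j).
$$
Define
$$
\widetilde f(x)=\big(k_X(x,X_i)\big)_{i\le n}^\top\,(K+\mathrm{Id})^{-1}\,(Y_i)_{i\le n},\qquad \widetilde\Delta=\widetilde f(x)-\widetilde f(x_0). \tag{5}
$$
This is the treatment component of an additive kernel ridge regression on $(X,Z,\widehat V)$.

## 4 Analysis of the Estimators

### 4.1 Consistency

Fix $s,t\ge1$ with $s,t>d/2$, and put $\varepsilon_n=n^{-s/(2s+d)}$.

**Condition 1.** (i) The support $\mathcal Z$ of $Z$ is a compact metric space. (ii) The $j$th coordinate of $F_z$ is an increasing homeomorphism from $\mathcal X_j$ onto $(0,1)$, and $F_z(x)$ is jointly continuous in $(z,x)$. (iii) On compact boxes, $F_z$ and $Q_z$ are bounded in $C^s$ uniformly in $z$, and the density of $V$ is bounded above and away from zero.

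**Condition 2.** (i) On every compact box, $\mathcal F$ is bounded in $C^s$ and $\mathcal L$ is bounded in $C^t$. (ii) The uniform $\eta$-covering number of $\mathcal G$ has logarithm $O(\eta^{-p})$ for some $p<2$. (iii) $\operatorname{Var}(Y\mid X,Z)\le\nu^2$.

**Condition 3.** We have $\mathbb P(\max_i|\widehat V_i-V_i|>\delta_n)\le\beta_n$, where $\beta_n=O(n^{-2})$ and $\delta_n=O(n^{-c})$ for some $c>0$.

For a finite anchor, Condition 2(ii) only says that $\mathcal G$ is bounded, and Condition 3 follows from the Dvoretzky–Kiefer–Wolfowitz inequality. For $d=1$ the confounding function $\lambda$ need only be locally Lipschitz, however smooth $f$ is.

**Theorem 1.** Assume Conditions 1–3, and let $r_n=\varepsilon_n+\delta_n\log n$.

(i) For every $\alpha\in(0,1)$, the interval $\widehat\Delta\pm\{B(\widehat w)+\nu\alpha^{-1/2}\|\widehat w\|_2\}$ contains $\Delta$ with probability at least $1-\alpha-\beta_n$.

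(ii) Suppose that $G$ splits, and let $I\subset\mathcal X$ be a compact box. There is a constant $C$ such that, for large $n$, with probability at least $1-\beta_n-n^{-2}$,
$$
B(\widehat w)^2+\|\widehat w\|_2^2\le Cr_n^2\qquad\text{for all }x,x_0\in I. \tag{6}
$$
Moreover,
$$
\sup_{x,x_0\in I}\ \sup_{(f,g,\lambda)\in\mathcal F\times\mathcal G\times\mathcal L}\mathbb E(\widehat\Delta-\Delta)^2\le Cr_n^2 .
$$

For a finite anchor, $r_n\asymp\varepsilon_n$. The same holds for a continuous anchor whenever the ranks can be estimated at rate $\varepsilon_n/\log n$. Over Hölder balls, $\varepsilon_n$ is the minimax rate even when $g=\lambda=0$ is known [Stone, 1980]. The estimator is then rate optimal, and the interval has length of the same order.

The constant $C$ depends on the first stage and can be large when the anchor is weak. Part (i) does not require splitting, so a weak or uninformative anchor does not affect coverage.

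**Corollary 1.** Let the anchor be finite, assume Conditions 1 and 2(iii), and suppose that $G$ splits. Suppose that the unit ball of the RKHS of $k_X$ is bounded in $C^s$ on compact boxes, and that the unit ball of the RKHS of $k_V$ is bounded in $C^t([0,1]^d)$. Then the kernel estimator (5) satisfies
$$
\mathbb E(\widetilde\Delta-\Delta)^2=O(\varepsilon_n^2).
$$
The bound is uniform over $x,x_0$ in a compact box, over bounded $g$, and over $f,\lambda$ of bounded RKHS norm.

For noninteger $s$, one may take a Gaussian kernel for $k_V$ and the Matérn kernel with RKHS $H^{s+d/2}$ for $k_X$.

The idea behind Theorem 1 is as follows. Comparing the regression function at equal ranks removes $\lambda$. This reveals $f\circ a-f$ up to a constant for every $a\in G$. If two treatment levels are moved by the same sequence of maps, the constants cancel too.

A random sequence of $a_1$ and $a_2$ brings the two levels together exponentially fast, so $O(\log n)$ steps suffice. It also spreads their position over exponentially many places. Averaging over these places makes the errors of successive steps summable, which is why no logarithm is lost.

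### 4.2 Causal effect and identifiability

Let $d=1$. We say that $f$ is *identified* if the function $\mathbb E[Y\mid X,Z]$ determines it up to an additive constant. Here $f$ ranges over right-continuous functions of locally bounded variation, and $g,\lambda$ range over measurable functions.

**Theorem 2 (All or nothing).** Let $d=1$ and assume Condition 1(i)–(ii). The following are equivalent.

(a) The causal function is identified.

(b) The first stage is not flat.

(c) The group $G$ splits.

Consequently, under Conditions 1–3, identification alone implies the conclusions of Theorem 1(ii). For a finite anchor it implies that causal effects can be estimated at the unconfounded rate $n^{-s/(2s+1)}$.

**Remark 1.** Identification through the exclusion restriction gives no such guarantee. Let $X=\theta_Z+\xi$ with $\xi$ standard normal and $\theta_Z\in\{0,1,\vartheta\}$, and suppose that $g=0$ is known. For irrational $\vartheta$, the function $f$ is identified, because the difference of two solutions has periods $1$ and $\vartheta$.

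However, take $\varphi(x)=k^{-s}\cos(2\pi kx)$ and $\ell(V)=-\varphi(\xi)$. This perturbation changes causal effects by order $k^{-s}$, and changes the regression function by only $O(k^{-s}\operatorname{dist}(k\vartheta,\mathbb Z))$. For a Liouville number $\vartheta$ and Gaussian errors, no polynomial rate is possible.

**Remark 2.** The function $\tau$ in (2) may have jumps. A flat first stage can therefore still identify $f$ among continuous functions. Theorem 3 shows that the unconfounded rate can fail in that situation.

## 5 Examples

### 5.1 How many environments are needed

Let $d=1$ and identify $\mathcal X$ with $\mathbb R$. Three smooth environments determine a pair $(T_{01},T_{02})$ of increasing diffeomorphisms, and every such pair arises in this way.

**Proposition 1.** With two environments the first stage is always flat. With three, the pairs $(T_{01},T_{02})$ for which it is not flat contain an open dense set in the Whitney $C^\infty$ topology.

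For example, suitable small perturbations of $T_{01}(x)=x+1$ and $T_{02}(x)=x+2$ are not flat, although no two of the three treatment distributions cross.

**Proposition 2.** Let $d\ge2$ and assume Condition 1(i)–(ii). The group $G$ splits in each of the following cases.

(i) For each $j$ there is a set of environments that differ only in the $j$th coordinate of $Q_z$, and on which the first stage of $X_j$ is not flat.

(ii) We have $\mathcal X=\mathbb R^d$ and $X_j=\theta_{Z,j}+\sigma_{Z,j}\xi_j$, with $\xi\perp Z$ and $\sigma_{z,j}>0$. The vectors $(\log\sigma_{z,j})_{j\le d}$ affinely span $\mathbb R^d$, and for each $j$ the points $(\theta_{z,j},\sigma_{z,j})$, $z\in\mathcal Z$, are not collinear.

Case (ii) holds for almost every choice of $d+1$ environments.

### 5.2 Location–scale anchors

Let the anchor be finite and let $X=\theta_Z+\sigma_Z\xi$, where $\sigma_z>0$ and $\xi$ has a smooth positive density on $\mathbb R$. Let $e$ be standard normal and independent of $(X,Z)$. We use the following classes.

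- $\mathcal F$ consists of the $\varphi$ for which $|\varphi(0)|$, the Lipschitz constant and the $s$-Hölder seminorm are at most one.
- $\mathcal G$ consists of the functions bounded by one.
- $\mathcal L$ consists of the $\ell$ for which $\ell(V)=u(\xi)$ with $|u(0)|\le1$ and $\operatorname{Lip}(u)\le1$.

Let $R_n$ be the supremum over $x,x_0\in I$ of the minimax root mean squared error for $\Delta$.

**Theorem 3.** For every sufficiently large compact interval $I$,
$$
R_n\asymp
\begin{cases}
1 & \text{if }\sigma_z\text{ is constant},\\
n^{-s/(2s+1)}\log n & \text{if }\sigma_z\text{ is not constant and the points }(\theta_z,\sigma_z)\text{ are collinear},\\
n^{-s/(2s+1)} & \text{if the points }(\theta_z,\sigma_z)\text{ are not collinear}.
\end{cases}
$$
The estimator $\widehat\Delta$ attains the rate in all three cases.

In particular, three environments with normal treatment distributions give the unconfounded rate exactly when their pairs of mean and standard deviation form a triangle.

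## 6 Conclusion

An invalid anchor can determine an entire nonlinear causal function. For a scalar treatment, the only obstruction is additivity of the first stage on some monotone scale. Every other first stage permits estimation at the unconfounded rate, provided the ranks can be estimated accurately enough, which is automatic for finitely many environments.

The results rely on an additive outcome equation, a common treatment support and a monotone first stage. The last is a substantive restriction [Kasy, 2011]. The smoothness classes are taken as known, and we have not studied finite-sample performance. For several treatments, splitting is only a sufficient condition, and an exact criterion remains open.

## References

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica*, 86.

Chen, X. and Reiss, M. (2011). On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory*, 27.

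Deroin, B., Kleptsyn, V., and Navas, A. (2007). Sur la dynamique unidimensionnelle en régularité intermédiaire. *Acta Mathematica*, 199.

D'Haultfœuille, X. and Février, P. (2015). Identification of nonseparable triangular models with discrete instruments. *Econometrica*, 83.

D'Haultfœuille, X., Hoderlein, S., and Sasaki, Y. (2023). Nonparametric difference-in-differences in repeated cross-sections with continuous treatments. *Journal of Econometrics*, 234. arXiv:2104.14458.

D'Haultfœuille, X., Hoderlein, S., and Sasaki, Y. (2024). Testing and relaxing the exclusion restriction in the control function approach. *Journal of Econometrics*, 240.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics*, 22.

Guo, Z., Zheng, M., and Bühlmann, P. (2022). Robustness against weak or invalid instruments: Exploring nonlinear treatment models with machine learning. arXiv:2203.12808.

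Hall, P. and Horowitz, J. L. (2005). Nonparametric methods for inference in the presence of instrumental variables. *Annals of Statistics*, 33.

Imbens, G. W. and Newey, W. K. (2009). Identification and estimation of triangular simultaneous equations models without additivity. *Econometrica*, 77.

Kasy, M. (2011). Identification in triangular systems using control functions. *Econometric Theory*, 27.

Klein, R. and Vella, F. (2010). Estimating a class of triangular simultaneous equations models without exclusion restrictions. *Journal of Econometrics*, 154.

Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. *Journal of Business & Economic Statistics*, 30.

Li, S. and Guo, Z. (2020). Causal inference for nonlinear outcome models with possibly invalid instrumental variables. arXiv:2010.09922.

Meunier, D., Li, Z., Christensen, T., and Gretton, A. (2024). Nonparametric instrumental regression via kernel methods is minimax optimal. arXiv:2411.19653.

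Navas, A. (2011). *Groups of Circle Diffeomorphisms*. University of Chicago Press.

Newey, W. K., Powell, J. L., and Vella, F. (1999). Nonparametric estimation of triangular simultaneous equations models. *Econometrica*, 67.

Rothenhäusler, D., Meinshausen, N., Bühlmann, P., and Peters, J. (2021). Anchor regression: Heterogeneous data meet causality. *Journal of the Royal Statistical Society, Series B*, 83.

Sacksteder, R. (1965). Foliations and pseudogroups. *American Journal of Mathematics*, 87.

Shi, W. and Xu, W. (2022). Nonlinear causal discovery via kernel anchor regression. arXiv:2210.16775.

Singh, R., Sahani, M., and Gretton, A. (2019). Kernel instrumental variable regression. *NeurIPS*.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Annals of Statistics*, 8.

Sunada, K. (2026). Closed-form estimation and uniform inference in additively separable triangular models with a nonseparable first stage. arXiv:2608.22605.

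Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. *Econometrica*, 83.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

## A Proofs and derivations

Constants $c,C>0$ may change from line to line. They depend only on the law of $(X,Z)$, the box $I$ and the quantities in Conditions 1–3. We write $\operatorname{osc}_I\varphi=\sup_I\varphi-\inf_I\varphi$. By monotonicity, Condition 1(ii) implies that $Q_z(v)$ is also jointly continuous.

### A.1 Proof of Theorem 1

The first lemma shows that a perturbation of the model which barely changes the regression function barely changes any causal effect.

**Lemma A1 (Stability).** Assume Conditions 1 and 2(i), and suppose that $G$ splits. For each compact box $I\subset\mathcal X$ there are a compact box $\mathcal V\subset(0,1)^d$ and constants $C,h_0>0$ with the following property. Let $0<h\le h_0$ and $\delta=h^s/\log(1/h)$. Let $\varphi\in\mathcal F$, let $\chi,\ell$ be measurable, and put
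$$
\rho(z,v)=\varphi(Q_z(v))+\chi(z)+\ell(v).
$$
If
$$
\int_{\mathcal Z}\int_{\mathcal V}\min\{h^s,(|\rho(z,v)|-\delta)_+\}^2\,dv\,dP_Z(z)\le h^{2s+d}, \tag{A1}
$$
then $\operatorname{osc}_I\varphi\le Ch^s$.

*Proof.* **Step 1: reduction to finitely many anchor values.** Let $J,a_1,a_2$ be as in Definition 2. By compactness, $I$ is covered by finitely many compact boxes $W$, each with an element $b_W\in G$ that maps it into the interior of $J$. Write $a_1$, $a_2$ and the $b_W$ as words in the maps $T_{zz'}$. Only finitely many anchor values $z_1,\dots,z_q$ occur.

By continuity there are neighbourhoods $N_j$ of $z_j$ such that the following remains true when each $z_j$ is replaced by any point of $N_j$. The sets $a_i(J)$ and $b_W(W)$ lie in $J$, and the projections of $a_1(J)$ and $a_2(J)$ on each axis are at distance at least $c$.

The words have bounded length and $\mathcal Z$ is compact. Hence all points visited when the words are evaluated on $J$ or $W$ lie in one compact subset of $\mathcal X$. Let $\mathcal V$ be a compact box with nonempty interior that contains the images of this set under all $F_z$.

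Since $P_Z(N_j)>0$, inequality (A1) lets us replace each $z_j$ by a point $z\in N_j$ with
$$
\int_{\mathcal V}\min\{h^s,(|\rho(z,v)|-\delta)_+\}^2\,dv\le Ch^{2s+d}.
$$
We make these replacements and keep the notation. No constant below depends on which points were chosen.

**Step 2: differences at equal ranks.** For two chosen values $z,z'$, put
$$
r(v)=\rho(z',v)-\rho(z,v)=\varphi(Q_{z'}(v))-\varphi(Q_z(v))+\chi(z')-\chi(z).
$$
By the triangle inequality,
$$
\int_{\mathcal V}\min\{h^s,(|r|-2\delta)_+\}^2\le Ch^{2s+d}. \tag{A2}
$$
For small $h$ we have $\delta\le h^s$, and (A2) forces $|r|\le3h^s$ at some point. Also, $r$ is a constant plus a function bounded in $C^s(\mathcal V)$. Hence $\|r\|_{C^s(\mathcal V)}\le C$.

Let $M=\sup_{\mathcal V}|r|$. Comparing $r$ with its Taylor polynomial on cubes of side $cM^{1/s}$ gives the standard interpolation bound $\operatorname{Lip}(r)\le CM^{1-1/s}$. Thus $|r|\ge M/2$ on a set of volume at least $cM^{d/s}$. If $M\ge6h^s$, the integrand in (A2) equals $h^{2s}$ on that set, so $M^{d/s}\le Ch^d$. In either case,
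$$
\sup_{\mathcal V}|r|\le Ch^s,\qquad \operatorname{Lip}(r)\le Ch^{s-1},\qquad \int_{\mathcal V}(|r|-2\delta)_+^2\le Ch^{2s+d}. \tag{A3}
$$
The third bound follows from the first and (A2).

**Step 3: averages over separated points.** Let $v_1,\dots,v_N\in\mathcal V$ be $2h$-separated, and let $0<h'\le h$. The sets $\{v\in\mathcal V:|v-v_i|<h'\}$ are disjoint and have volume at least $(h')^d$. Averaging over them and using (A3) and the Cauchy–Schwarz inequality gives
$$
\frac1N\sum_{i}|r(v_i)|\le2\delta+Ch^{s-1}h'+C\Big(\frac{h^{2s+d}}{N(h')^d}\Big)^{1/2}.
$$
With $h'=hN^{-1/(d+2)}$, the right side is at most $2\delta+Ch^sN^{-1/(d+2)}$.

For one letter we have $\varphi(T_{zz'}y)-\varphi(y)=r(F_z(y))+\chi(z)-\chi(z')$. Summing along a word $a\in\{a_1,a_2,b_W\}$ gives
$$
\varphi(ay)-\varphi(y)=c_a+R_a(y),\qquad |R_a(y)|\le Ch^s, \tag{A4}
$$
for $y$ in $J$ or $W$ respectively, where $c_a$ does not depend on $y$.

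The function $R_a$ is a sum of boundedly many functions $r$, each composed with a map into $\mathcal V$. These maps are uniformly bi-Lipschitz by Condition 1(iii). Hence there is a constant $C_1$ such that, for $a\in\{a_1,a_2\}$ and any $C_1h$-separated points $y_1,\dots,y_N\in J$,
$$
\frac1N\sum_i|R_a(y_i)|\le C\big(\delta+h^sN^{-1/(d+2)}\big). \tag{A5}
$$

**Step 4: a random word.** Let $A_1,A_2,\dots$ be independent and uniform on $\{a_1,a_2\}$. For $y_0,y_0'\in J$, put $y_j=A_jy_{j-1}$ and $y_j'=A_jy'_{j-1}$. The constants in (A4) are the same along both paths, so
$$
\varphi(y_0)-\varphi(y_0')=\varphi(y_k)-\varphi(y_k')-\sum_{j<k}\big\{R_{A_{j+1}}(y_j)-R_{A_{j+1}}(y_j')\big\}. \tag{A6}
$$
On each axis, the $2^k$ possible images of $J$ after $k$ steps have disjoint projections, all contained in the projection of $J$. Therefore $\mathbb E|y_k-y_k'|\le C2^{-k}$.

Choose a constant $\kappa\in(0,1)$ such that $a_1(J)$ and $a_2(J)$ are at distance at least $\kappa$, and $|a_iy-a_iy'|\ge\kappa|y-y'|$ on $J$. Two different words of length $m$, applied to the same point of $J$, give points at distance at least $\kappa^m$. Indeed, just after the last position at which the words differ, one point is in $a_1(J)$ and the other is in $a_2(J)$. At most $m-1$ common maps follow.

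Let $m_0$ be the largest integer with $\kappa^{m_0}\ge C_1h$, so that $m_0\ge c\log(1/h)$ for small $h$. Put $m=\min(j,m_0)$. Given $y_{j-m}$, the point $y_j$ is uniform on $2^m$ points that are $C_1h$-separated, and it is independent of $A_{j+1}$. By (A5),
$$
\mathbb E|R_{A_{j+1}}(y_j)|\le C\big(\delta+h^s2^{-\min(j,m_0)/(d+2)}\big).
$$
The same holds for $y_j'$.

Take $k=\lceil s\log_2(1/h)\rceil$ and take expectations in (A6). Since $\varphi$ is Lipschitz on $J$,
$$
\operatorname{osc}_J\varphi\le C\big\{2^{-k}+k\delta+h^s\big(1+k2^{-m_0/(d+2)}\big)\big\}\le Ch^s .
$$
Applying (A4) to $b_W$ gives $\operatorname{osc}_W\varphi\le Ch^s$. The finitely many closed boxes $W$ cover the connected set $I$, so $\operatorname{osc}_I\varphi\le Ch^s$. ∎

The second lemma is the duality behind minimax linear estimation [Donoho, 1994].

**Lemma A2.** Let $\Theta\subset\mathbb R\times\mathbb R^n$ be nonempty, convex and symmetric about zero, with bounded first coordinate. Put $\omega=\sup\{D:(D,m)\in\Theta,\ \|m\|_2\le1\}$. Then some $w\in\mathbb R^n$ satisfies
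$$
\sup_{(D,m)\in\Theta}|D-w^\top m|+\|w\|_2\le\omega .
$$

*Proof.* The function $\Omega(y)=\sup\{D:(D,m)\in\Theta,\ \|m-y\|_2\le1\}$ is concave and bounded above, and it is nonnegative on the unit ball. It therefore has a supergradient $w$ at zero. For $(D,m)\in\Theta$ and $\|y\|_2\le1$,
$$
D\le\Omega(m+y)\le\omega+w^\top m+w^\top y .
$$
Minimize over $y$ and use the symmetry of $\Theta$. ∎

*Proof of Theorem 1.* Let $E_1$ be the event $\max_i|\widehat V_i-V_i|\le\delta_n$. On $E_1$, given the design, $\sum_i\widehat w_iY_i$ has bias at most $B(\widehat w)$ and variance at most $\nu^2\|\widehat w\|_2^2$. Clipping cannot increase the error. Chebyshev's inequality proves (i).

For (ii), take $\mathcal V$ from Lemma A1 and put $\eta=r_n/\log n\ge\delta_n$. There is a constant $C_0$ such that, for large $n$,
$$
|\ell(v)-\ell(v')|\le C_0\eta\qquad\text{whenever }\ell\in\mathcal L,\ v\in\mathcal V,\ |v-v'|\le2\delta_n .
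$$
Define $h$ by $h^s=C_2r_n$, where the constant $C_2\ge C_0+2$ is fixed below.

Consider the functions $\rho$ of Lemma A1 with $(\varphi,\chi,\ell)\in\mathcal F\times\mathcal G\times\mathcal L$, restricted to $\mathcal Z\times\mathcal V$. A bounded subset of $C^s$ on a box has uniform entropy $O(\eta^{-d/s})$ [van der Vaart and Wellner, 1996, Theorem 2.7.1]. By Condition 2, the functions $\rho$ therefore have a uniform $\eta$-net of size $N$ with $\log N\le C\eta^{-p'}$ for some $p'<2$. For a net element $\rho'$, put
$$
\zeta_{\rho'}(z,v)=\mathbf 1\{v\in\mathcal V\}\,\min\big\{h^s,\big(|\rho'(z,v)|-(C_0+1)\eta\big)_+\big\}^2\in[0,h^{2s}].
$$

Write $P$ and $P_n$ for the law and the empirical law of $(Z,V)$. The Chernoff bound gives $\mathbb P(P_n\zeta\le P\zeta/2)\le\exp\{-nP\zeta/(8h^{2s})\}$. Hence, on an event $E_2$ of probability at least $1-n^{-2}$, every net element satisfies
$$
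P\zeta_{\rho'}\le2P_n\zeta_{\rho'}+\frac{8h^{2s}(\log N+2\log n)}n\le2P_n\zeta_{\rho'}+\frac1n . \tag{A7}
$$
The last inequality holds for large $n$, because $h^s=C_2\eta\log n$, $p'<2$, and $\eta$ decays polynomially.

Let $\Theta$ be the convex hull of the pairs
$$
\Big(\varphi(x)-\varphi(x_0),\ \big(\varphi(X_i)+\chi(Z_i)+\ell(v_i)\big)_{i\le n}\Big)
$$
that appear in (3). Then $B(w)=\sup_\Theta|D-w^\top m|$.

Work on $E_1\cap E_2$, and take $(D,m)\in\Theta$ with $\|m\|_2\le1$. Average the triples in the convex combination that defines $(D,m)$. This gives $(\varphi,\chi,\ell)\in\mathcal F\times\mathcal G\times\mathcal L$ with $D=\varphi(x)-\varphi(x_0)$ and
$$
|\rho(Z_i,V_i)-m_i|\le C_0\eta\qquad\text{whenever }V_i\in\mathcal V .
$$
A net element $\rho'$ within $\eta$ of $\rho$ has $P_n\zeta_{\rho'}\le\|m\|_2^2/n\le1/n$. By (A7), $P\zeta_{\rho'}\le3/n$. Since $V\perp Z$ and the density of $V$ is bounded below on $\mathcal V$,
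$$
\int_{\mathcal Z}\int_{\mathcal V}\min\big\{h^s,\big(|\rho|-(C_0+2)\eta\big)_+\big\}^2\,dv\,dP_Z\le\frac{C_3}n,
$$
where $C_3$ does not depend on $C_2$.

Now $h^{2s+d}\ge C_2^{2+d/s}/n$, which exceeds $C_3/n$ once $C_2$ is large. Also $\log(1/h)\le\log n$, so $(C_0+2)\eta\le h^s/\log(1/h)$. Thus (A1) holds, and Lemma A1 gives $|D|\le Cr_n$.

Lemma A2 and the definition (4) now give (6). The events $E_1,E_2$ depend only on the design and do not depend on $x,x_0$. On their intersection the conditional mean squared error is at most $Cr_n^2$. The complement has probability $O(n^{-2})$, and there the error is at most $2B(0)\le C$. ∎

*Proof of Corollary 1.* Let $\mathcal H$ be the direct sum of the RKHSs of the three kernels, and let $\mathcal F,\mathcal G,\mathcal L$ be their unit balls. Define $S:\mathcal H\to\mathbb R^n$ by
$$
S(\varphi,\chi,\ell)=\big(\varphi(X_i)+\chi(Z_i)+\ell(\widehat V_i)\big)_{i\le n},
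$$
and let $u\in\mathcal H$ represent the functional $\varphi(x)-\varphi(x_0)$. Then $K=SS^*$ and $\widetilde\Delta=\sum_i\widetilde w_iY_i$, where $\widetilde w=(K+\mathrm{Id})^{-1}Su$ minimizes
$$
q(w)=\|u-S^*w\|_{\mathcal H}^2+\|w\|_2^2 .
$$
We have $\|u-S^*w\|_{\mathcal H}\le B(w)$. By (6), $q(\widetilde w)\le C\varepsilon_n^2$ outside an event of probability $O(n^{-2})$. We always have $q(\widetilde w)\le q(0)\le C$. Furthermore,
$$
\widetilde\Delta-\Delta=\langle(f,g,\lambda),S^*\widetilde w-u\rangle_{\mathcal H}+\sum_i\widetilde w_i\{\lambda(V_i)-\lambda(\widehat V_i)\}+\sum_i\widetilde w_ie_i .
$$
The conditional mean squared error is therefore at most $Cq(\widetilde w)(1+\Gamma)$, where $\Gamma=\sum_i|\widehat V_i-V_i|^2\le n$.

In an environment with $m$ observations, each coordinate of each $\widehat V_i-V_i$ has second moment at most $1/m$. Hence $\mathbb E\Gamma\le d\cdot\#\mathcal Z$, and the risk is $O(\varepsilon_n^2+n^{-1})$. ∎

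### A.2 Proof of Theorem 2

We first prove the form of the classical alternative that we need. It allows infinitely many generators.

**Lemma A3.** Let $G$ be a group of increasing homeomorphisms of $\mathbb R$. Suppose that it is generated by a family that is closed under inversion and satisfies $R=\sup_TT(0)<\infty$. Then $G$ splits if and only if it preserves no nonzero Radon measure.

*Proof.* Suppose that $G$ splits and preserves $\mu$. Then $\mu(J)\ge\mu(a_1J)+\mu(a_2J)=2\mu(J)$, so $\mu(J)=0$. The images of the interior of $J$ form an open cover of $\mathbb R$, and hence $\mu=0$.

Conversely, suppose that there is no nonzero invariant Radon measure. Then no point is fixed by all of $G$. Every orbit is therefore unbounded in both directions, since a finite supremum or infimum would be such a point. Every orbit also meets $[0,R]$: some generator takes a point $y<0$ of the orbit to $Ty\ge0$, and $Ty<T(0)\le R$.

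By compactness and Zorn's lemma there is a minimal nonempty closed invariant set $\mathcal M$. Its set of accumulation points is closed and invariant. This set is nonempty, since otherwise counting measure on $\mathcal M$ would be an invariant Radon measure. Thus $\mathcal M$ is perfect.

Let $\pi$ be the distribution function of an atomless probability measure with support $\mathcal M$. It is a continuous, nondecreasing, proper map of $\mathbb R$ onto $(0,1)$. For $y<y'$, we have $\pi(y)=\pi(y')$ exactly when $(y,y')$ misses $\mathcal M$. Each $u\in G$ therefore induces an increasing homeomorphism $\bar u$ of $(0,1)$ with $\bar u\circ\pi=\pi\circ u$. Since $\pi(\mathcal M)=(0,1)$ and $\mathcal M$ is minimal, all orbits of the induced action are dense.

We use Hölder's theorem [Navas, 2011, Section 2.2.4]. It states that a group of increasing homeomorphisms of the line, in which only the identity has a fixed point, is semiconjugate to a group of translations by a continuous nondecreasing surjection. If this applied to the induced group, composing the semiconjugacy with $\pi$ would give a function whose Stieltjes measure is nonzero and $G$-invariant. Hence some $\bar u\ne\mathrm{id}$ has a fixed point.

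Take a component of the set of points moved by $\bar u$. It has an endpoint $p\in(0,1)$. Let $\bar J$ be the closed interval between $p$ and a point of that component. After replacing $u$ by its inverse if necessary, the intervals $\bar u^k(\bar J)$ shrink to $p$.

By density, choose $w_1,w_2\in G$ such that $\bar w_1(p)$ and $\bar w_2(p)$ are distinct interior points of $\bar J$. For large $k$, the maps $a_i=w_iu^k$ send $J=\pi^{-1}(\bar J)$ to disjoint subsets of its interior. By density again, every orbit meets the interior of $J$. ∎

*Proof of Theorem 2.* Flatness is equivalent to the existence of a nonzero $G$-invariant Radon measure. Indeed, (2) says that $\tau\circ T_{zz'}-\tau$ is constant for all $z,z'$. This property passes to the right-continuous version of $\tau$, for which it is equivalent to invariance of the Stieltjes measure $d\tau$. Identify $\mathcal X$ with $\mathbb R$. Compactness of $\mathcal Z$ gives $\sup_{z,z'}T_{zz'}(0)<\infty$, so Lemma A3 shows that (b) and (c) are equivalent.

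If the first stage is flat, the triples $(f,g,\lambda)$ and $(f+\tau,g-a,\lambda-b)$ give the same $Y$. Thus (a) implies (b).

Now assume (b). Let $(\varphi,\chi,\ell)$ be the difference of two triples with the same regression function. Then $\varphi(Q_z(v))+\chi(z)+\ell(v)=0$ for almost every $(z,v)$. By Fubini's theorem and right-continuity, $\varphi\circ Q_z-\varphi\circ Q_{z'}$ is constant for all $z,z'$ in a set $\mathcal Z_0$ of full measure.

Let $\mu=|d\varphi|$ be the total variation measure of $\varphi$. Its image under $F_z$ is the total variation measure of $\varphi\circ Q_z$, and so it is the same for all $z\in\mathcal Z_0$. For continuous $\psi$ with compact support in $(0,1)$, the map $z\mapsto\int\psi(F_z(x))\,d\mu(x)$ is continuous by dominated convergence. Since $\mathcal Z_0$ is dense, the image of $\mu$ is the same for all $z\in\mathcal Z$.

Thus $\mu$ is $G$-invariant, and (b) gives $\mu=0$. Hence $\varphi$ is constant, which proves (a). The last assertions of the theorem follow from Theorem 1. ∎

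### A.3 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* With two environments, $G$ is generated by one map. It preserves the point mass at a fixed point if it has one, and counting measure on an orbit otherwise. The first stage is therefore flat.

For three environments, write $T_1=T_{01}$ and $T_2=T_{02}$. If the first stage is flat, then $\tau\circ u=\tau+c(u)$ for a homomorphism $c:G\to\mathbb R$. We exclude this in two cases.

*Case 1: both $T_1-\mathrm{id}$ and $T_2-\mathrm{id}$ change sign, and they have no common zero.* This is an open condition. Each $T_i$ has a fixed point, so $c=0$ and $\tau$ is constant on orbits. There is no common fixed point, so orbits are unbounded in both directions. The monotone function $\tau$ is then constant, a contradiction.

*Case 2: one of the maps, say $T_1$, has no fixed point.* After a smooth change of coordinate, and inverting $T_1$ if necessary, we have $T_1(y)=y+1$. An element $u$ with $c(u)=0$ fixes every $y$ in the support of $d\tau$, because otherwise $\tau$ would be constant between $u^{-1}y$ and $uy$. This applies to all commutators. The support is invariant under $T_1$, so it meets $[0,1]$. Flatness thus implies that the curve
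$$
y\mapsto\big(T_2(y+2)-T_2(y)-2,\ \ T_2(y+4)-T_2(y)-4\big),\qquad y\in[0,1],
$$
passes through the origin.

Add $t_1\psi_1+t_2\psi_2$ to $T_2$. Here $\psi_1$ and $\psi_2$ are smooth bumps equal to one on $[2,3]$ and $[4,5]$ respectively, and supported close to those intervals. This translates the curve by $(t_1,t_2)$. A smooth curve has planar measure zero, so it misses the origin for almost every small $(t_1,t_2)$.

The resulting pair has a neighbourhood of pairs that are not flat. Indeed, nearby maps $T_1$ still have no fixed point. The commutators of $T_2$ with $T_1^2$ and with $T_1^4$ still have no common fixed point in a slightly larger interval than $[0,1]$, and that interval still meets every orbit of $T_1$.

Finally, by the transversality theorem, every pair can be approximated by one for which $T_1-\mathrm{id}$ and $T_2-\mathrm{id}$ have only simple zeros and no common zero. Such a pair falls under Case 1 or Case 2. ∎

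*Proof of Proposition 2.* (i) For each $j$, apply Lemma A3 to the group generated by the given environments. This group acts trivially on the other coordinates. Let $J$ be the product of the resulting intervals, and let $a_i$ be the composition of the resulting $d$ maps with index $i$.

(ii) Each element of $G$ is affine in each coordinate. The vectors of logarithmic slopes form a subgroup that spans $\mathbb R^d$. It contains a lattice, so it contains a vector with all entries negative. The corresponding $u\in G$ is a contraction with a fixed point $p$.

For each $j$ some element of $G$ moves $p_j$. Otherwise $(p_j-\theta_{z,j})/\sigma_{z,j}$ would be constant in $z$, and the points $(\theta_{z,j},\sigma_{z,j})$ would be collinear.

There is a single element that moves all coordinates of $p$. To see this, suppose that $w$ fixes $p_j$ and that $w'$ moves it. Every $w'w^k$ moves $p_j$. If $w$ moves $p_i$, the points $(w^kp)_i$ are distinct, so $w'w^k$ fixes $p_i$ for at most one $k$. Some $w'w^k$ therefore moves more coordinates than $w$, and we can repeat the argument.

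Let $w$ move all coordinates of $p$, and let $J$ contain $p$ and $wp$ in its interior. For large $k$, the maps $a_1=u^k$ and $a_2=wu^k$ satisfy the first part of Definition 2. The second part holds because $u^ky\to p$ for every $y$. ∎

### A.4 Proof of Theorem 3

**Constant scale.** Let $\sigma_z=\sigma$. For small $c$, the triple given by $f(x)=cx$, $g(z)=-c\theta_z$ and $\lambda(V)=-c\sigma\xi$ lies in the classes. It gives the same law as the zero triple, so $R_n$ is bounded below. Clipping gives the upper bound.

**Noncollinear points.** Some $T_{zz'}$ is an affine contraction, with a fixed point $p$. A Radon measure invariant under it is concentrated at $p$. Flatness would therefore force all of $G$ to fix $p$. Then $(p-\theta_z)/\sigma_z$ would be constant, and the points would be collinear. So the first stage is not flat, and Theorems 1 and 2 give the upper bound.

For the lower bound, put $h=n^{-1/(2s+1)}$ and $g=\lambda=0$. Compare $f=0$ with a smooth bump of height $ch^s$ and width $h$ centred at $x\ne x_0$. The Kullback–Leibler divergence between the two samples is at most $Cc^2nh^{2s+1}=Cc^2$. Le Cam's two-point bound gives $R_n\gtrsim h^s$.

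**Collinear points with nonconstant scale.** There are $p,q$ such that $X=p+\sigma_Z(\xi-q)$. Let $I$ contain $p$ in its interior.

For the upper bound, choose $a=T_{zz'}$ with $\sigma_{z'}<\sigma_z$. It contracts $I$ towards $p$. Let $\mathcal V=F_z(I)$ and assume (A1). Since the anchor is finite, Step 2 of Lemma A1 applies to $z,z'$ and gives $|\varphi\circ a-\varphi-c_a|\le Ch^s$ on $I$. Use (A6) with every $A_j$ equal to $a$, and with $k$ a sufficiently large multiple of $\log(1/h)$. This gives
$$
\operatorname{osc}_I\varphi\le Ch^s\log(1/h).
$$
The proof of Theorem 1, with this bound in place of Lemma A1, gives $R_n\le C\varepsilon_n\log n$.

For the lower bound, put $h=n^{-1/(2s+1)}$ and $\Lambda(y)=\tfrac12\log(1+y^2)$. Define
$$
f(x)=ch^s\Lambda\Big(\frac{x-p}h\Big),\qquad g(z)=-ch^s\log\sigma_z,\qquad \lambda(V)=-ch^s\Lambda\Big(\frac{\xi-q}h\Big).
$$
Every derivative of $\Lambda$ of positive order is bounded, and $s\ge1$. The triple therefore lies in the classes for small $c$. With $y=(\xi-q)/h$, its regression function is
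$$
\frac{ch^s}2\log\frac{\sigma_Z^{-2}+y^2}{1+y^2},
$$
which is at most $Cch^s/(1+y^2)$ in absolute value.

The density of $\xi$ is bounded near $q$, so the mean square of this function is at most $Cc^2h^{2s+1}$. The Kullback–Leibler divergence from the sample under the zero triple is thus at most $Cc^2$. For fixed $x\in I$ with $x\ne p$, we have $f(x)-f(p)\asymp h^s\log n$. Le Cam's bound with $x_0=p$ gives $R_n\gtrsim\varepsilon_n\log n$. ∎
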